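# A Sharp Threshold for Differentially Private Hyperparameter Tuning with Non-private Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameters can be selected privately from non-private training runs, provided that each run sees only part of the data. Ding and Wu proposed such a search, with a privacy bound that does not involve the number $m$ of candidates. We determine how far this approach can be taken. Suppose that candidates are judged by their utility when trained on a fraction $\rho$ of the data, and let $\kappa=\frac2\varepsilon\ln\frac1{1-\rho}$. We show that the optimal number of runs is $m^{\max\{1,\kappa\}+o(1)}$. Polylogarithmically many runs per candidate suffice when $\rho<1-e^{-\varepsilon/2}$, and polynomially many are necessary above this threshold. A grid search that fixes its runs in advance needs $m^{1+\kappa/2-o(1)}$ runs, so it has no near-linear regime. Our algorithm satisfies pure differential privacy, while our lower bounds allow any $\delta$ that decays faster than every power of $1/\log m$.

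## 1 Introduction

The choice of a hyperparameter depends on the training data, so it must be covered by the guarantee of differential privacy (DP). Most work on this problem assumes that each training run is already private [2, 3], and the trade-off between privacy and computation in that setting is nearly settled [4]. Ding and Wu [1] take another route, based on Subsample and Aggregate [5]. They train every candidate non-privately on $k$ disjoint parts of the data and search the averaged utilities with repeated threshold tests. Their privacy bound grows with the utility gained, but not with the size of the grid. The utility term is easy to remove by applying the exponential mechanism [6] to the same averages. The harder issue is that, at a fixed privacy budget, $k$ must grow with the grid for the search to stay accurate. The candidates are then compared on a vanishing fraction of the data, where the best hyperparameter may be a different one.

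Recent work on private estimation of a black-box statistic uses overlapping subsets to give each evaluation more data [7, 8, 9]. The closest result is that of Steinke and Steinke [8], who trade subset size against the number of evaluations using covering designs. Applied to every candidate at a constant data fraction, their method costs a power of the grid size *per candidate*. The lower bounds in [7, 8, 9] concern scalar outputs. They rest on group privacy over $O(\log(1/\delta)/\varepsilon)$ records, so for fixed $\varepsilon$ and a fixed data fraction they give at most $\mathrm{poly}(1/\delta)$ evaluations. Lower bounds for selection under approximate DP [10] count records and do not constrain the number of runs.

In this paper, we find the exact exponent of the number of runs in the following model. The training set $D$ has $n$ records from a domain of size at least $2n$, and neighboring sets differ by replacing one record. A *run* $(s,S)$ trains candidate $s\in[m]$ on the records indexed by $S\subseteq[n]$ and returns a utility $f_s(D_S)\in[0,1]$, possibly using fresh randomness. As in [1], privacy concerns the training set, and the validation set is part of $f$. A *tuner* sees $D$, makes runs on subsets of any size, and releases only a candidate $\hat s$. It must be private for every $f$. It is *non-adaptive* if it chooses all runs before seeing any result, as the search in [1] does.

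Fix a target training size $r<n$. For a uniformly random $r$-subset $S$, let
$$q_s(\theta)=\min\{v:\Pr[f_s(D_S)\le v]\ge\theta\}.$$
For $0<\xi\le1/2$, a tuner is *$\xi$-accurate* if, for every $f$ and $D$, with probability at least $2/3$,
$$q_{\hat s}(1-\xi)\ \ge\ \max_s q_s(\xi). \tag{1}$$
For example, suppose that each $f_s(D_S)$ is within $\alpha$ of a number $u_s$, except with probability less than $\xi$. Then (1) gives $u_{\hat s}\ge\max_su_s-2\alpha$.

Our lower bounds on runs need only a weaker property. A tuner is *sound* if, whenever some candidate scores $1$ on all $r$-subsets, it avoids with probability at least $2/3$ the candidates that score $0$ on all $r$-subsets. Accuracy for any $\xi$ implies soundness.

In asymptotic statements, $\varepsilon>0$ and $\rho\in(0,1)$ are fixed, $m\to\infty$, and
$$r/n\to\rho,\qquad n/\log m\to\infty,\qquad \log n=m^{o(1)},\qquad 0\le\delta\le(\log m)^{-\omega(1)}.$$
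With $\kappa=\frac2\varepsilon\ln\frac1{1-\rho}$, we prove that:

1. An $\varepsilon$-DP tuner is $m^{-\kappa-o(1)}$-accurate with $m^{\max\{1,\kappa\}+o(1)}$ runs.
2. No $(\varepsilon,\delta)$-DP tuner improves either exponent.
3. Every sound, non-adaptive $(\varepsilon,\delta)$-DP tuner needs $m^{1+\kappa/2-o(1)}$ runs.

At $\varepsilon=1$, for instance, a near-linear search can train on 39% of the data however large the grid is, but not on 40%. Table 1 compares the methods.

**Table 1:** Private tuning from non-private runs.

| Method | Adaptive | Data fraction | # runs |
|---|---|---|---|
| Ding and Wu [1]★ | No | $1/k$ | $mk$ |
| Partition and exponential mechanism [5, 6] | No | $\Theta(\varepsilon/\log m)$ | $O(m\log m/\varepsilon)$ |
| Covering design [8] applied to each candidate | No | $\rho$ | $m^{1+\Theta(\kappa)}$ |
| **Algorithm 1** | Yes | $\rho$ | $m^{\max\{1,\kappa\}+o(1)}$ |
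| **Lower bound** | Yes | $\rho$ | $m^{\max\{1,\kappa\}-o(1)}$ |
| **Lower bound** | No | $\rho$ | $m^{1+\kappa/2-o(1)}$ |

★: Soundness with a search budget of $\varepsilon$ forces $k\log k=\Omega(\log m/\varepsilon)$; see Section 3.

## 2 Best-first Hyperparameter Tuning with Random Depth

Algorithm 1 builds on several known ideas. Brown, Linder, Majid and Singhal [9] showed that the subsampling quantiles of a *monotone* statistic interleave on neighboring datasets. Utilities need not be monotone, so we also maximize over small sets of deleted records, in the spirit of the monotonization in [7]. The privacy proof shifts noise as in Report Noisy Max and the Sparse Vector Technique [11]. Spending runs only on promising candidates is familiar from successive halving [12]. The new step is to let the privacy noise choose how deeply each candidate is tested, which makes expensive tests rare on every input.

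Choose $\beta\in(0,1/4)$ and $\gamma,\eta>0$ with $2\gamma+\eta=\varepsilon$. Put
$$T_0=\lceil\ln(m/\beta)/\gamma\rceil,\qquad T=T_0+\lceil\ln(1/\beta)/\eta\rceil,$$
and assume $n>r+T$. The remaining parameters are
$$\bar\lambda=\ln\frac{n-T}{n-T-r},\qquad a=\bar\lambda+\frac2T,\qquad \theta_j=e^{-aj-2},\qquad \nu=\frac{\beta}{2m}\cdot\frac{e^\varepsilon-1}{e^\varepsilon+1},$$
$$\Lambda=\log_2\frac{2m(T+1)^2(n+1)^T}{\nu},\qquad Q_{\max}=46(T+1)^4\Lambda^2e^{\varepsilon+\max\{\gamma,a\}T}.$$
A uniform $r$-subset avoids a given set $R$ with $|R|\le T$ with probability
$$p_R=\prod_{i=0}^{|R|-1}\Big(1-\frac r{n-i}\Big), \tag{2}$$
and every factor is at least $e^{-\bar\lambda}$.

For integers $t,j\ge0$ with $t+j\le T$, *batch* $(s,t,j)$ consists of
$$N_{t,j}=\lceil23T^2\Lambda e^{a(t+j)}\rceil$$
runs of $s$ on independent uniform $r$-subsets. For $|R|\le t$, let $y_R$ be the $\lceil N_{t,j}p_R\theta_j\rceil$-th smallest utility among the runs of this batch that avoid $R$. If there are too few such runs, let $y_R=1$. The score of the batch is
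$$x_s(t,j)=\max_{|R|\le t}y_R .$$
It estimates the $\theta_j$-quantile of the utility after the most favorable deletion of at most $t$ records. By convention, $x_s(t,j)=+\infty$ if $j<0$, and $x_s(t,j)=-\infty$ if $t<0\le j$. These values cost no runs. In all comparisons between candidates, ties favor the smaller index.

> **Algorithm 1: Best-first Hyperparameter Tuning with Random Depth**
>
> **Input:** Candidates $[m]$; training set $D$; target size $r$; parameters $\gamma,\eta,\beta$.
> **Output:** A candidate $\hat s$.
>
> 1. With probability $\beta$, return a uniformly random candidate.
> 2. Draw independent nonnegative integers with $\Pr[Z_0\ge z]=e^{-\eta z}$ and $\Pr[Z_s\ge z]=e^{-\gamma z}$ for $s\in[m]$.
> 3. For every $s$, set the depth $J_s\leftarrow T_0+Z_0-Z_s$, the level $j_s\leftarrow-1$, and the bound $b_s\leftarrow+\infty$.
> 4. Let $s$ be the candidate with the largest bound. If $j_s\ge J_s$, return $s$.
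> 5. Set $j_s\leftarrow j_s+1$ and $b_s\leftarrow x_s(T-J_s,j_s)$. If computing this score would take the total number of runs above $Q_{\max}$, return candidate $1$ instead.
> 6. Go to line 4.

**Theorem 1.** *Algorithm 1 is $\varepsilon$-DP for every $f$ and makes at most $Q_{\max}$ runs. With probability at least $1-4\beta$, its output satisfies (1) with $\xi=e^{-\bar\lambda T-5}$.*

*Proof.* Imagine that all batches are drawn in advance, independently of the $Z$'s, and that line 5 opens them. Let $q_{s,R}$ be the quantile function of $f_s(D_S)$ conditioned on $S\cap R=\emptyset$. Write $\zeta=1/T$.

**Concentration.** Call the batches *good* if, for every batch $(s,t,j)$ and every $|R|\le t$,
$$q_{s,R}(\theta_je^{-\zeta})\le y_R\le q_{s,R}(\theta_je^{\zeta}). \tag{3}$$
Let $M=N_{t,j}p_R\theta_j$. By (2) and $23>3e^2$, we have $M\ge3T^2\Lambda$.

The left inequality of (3) fails only if at least $M$ runs avoid $R$ and score strictly below the left-hand quantile. Their number is binomial with mean at most $Me^{-\zeta}$. The right inequality fails only if fewer than $M$ runs avoid $R$ and score at most the right-hand quantile. Their number is binomial with mean at least $Me^{\zeta}$. Chernoff bounds give failure probabilities at most
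$$e^{-M(e^{-\zeta}-1+\zeta)}\qquad\text{and}\qquad e^{-M(e^\zeta-1-\zeta)}.$$
Each is at most $e^{-M\zeta^2/3}\le2^{-\Lambda}$. There are at most $m(T+1)^2(n+1)^T$ tuples $(s,t,j,R)$, so the batches are good with probability at least $1-\nu$.

**Interleaving.** Consider index pairs whose sum is at most $T$. Since $a\ge2\zeta$, good batches satisfy
$$x_s(t,j)\le x_s(t',j')\qquad\text{whenever }t\le t'\text{ and }j>j'. \tag{4}$$
Now let $D'$ differ from $D$ at index $i$, and write $x'$ and $q'$ for its scores and quantiles. We claim that any good batches for $D$ and any good batches for $D'$ satisfy
$$x_s(t,j)\le x'_s(t+1,j-1). \tag{5}$$
The conventions settle the cases $j\le0$ and $t<0$. Otherwise, take $|R|\le t$ and put $R^+=R\cup\{i\}$. A subset that avoids $R$ also avoids $R^+$ with probability at least $e^{-\bar\lambda}$, and in that case $D_S=D'_S$. Hence, for every $v$,
$$\Pr[f_s(D'_S)\le v\mid S\cap R^+=\emptyset]\le e^{\bar\lambda}\Pr[f_s(D_S)\le v\mid S\cap R=\emptyset].$$
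It follows that
$$q_{s,R}(\theta_je^\zeta)\le q'_{s,R^+}(\theta_je^{\zeta+\bar\lambda})=q'_{s,R^+}(\theta_{j-1}e^{-\zeta}).$$
Applying (3) on both sides and maximizing over $R$ proves (5).

**The output of the search.** Fix good batches, and ignore line 1 and the cap $Q_{\max}$ for now. For every integer $J$, define $V_s(J)=x_s(T-J,J)$, and let
$$W=\arg\max_sV_s(J_s).$$
By (4), $b_s\ge V_s(J_s)$ throughout the search, with equality once $j_s\ge J_s$. Every iteration that does not stop raises a level toward its depth. So the search stops, and it returns $W$.

**The number of runs.** Fix $t,j\ge0$ with $t+j\le T$. List the candidates in decreasing order of $V_s(j-2)$. This list depends on the batches but not on the depths.

Suppose that batch $(s,t,j)$ is opened. Then $J_s=T-t$, and just beforehand $s$ had the largest bound. By (4), that bound was $x_s(t,j-1)\le V_s(j-2)$. No candidate $s'$ earlier in the list can have $J_{s'}=j-2$, because its bound would be at least $V_{s'}(j-2)$ and would have beaten that of $s$. So the number of opened batches of type $(t,j)$ is at most the number of entries of depth $T-t$ that precede every entry of depth $j-2$.

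Given $Z_0$, the depths are i.i.d. and
$$\Pr[J_s=T-t]\le H\cdot\Pr[J_s=j-2],\qquad H=e^{\gamma(T-t-j+2)}\ge1.$$
The count is therefore at least $\ell$ with probability at most $(H/(H+1))^\ell\le2^{-\ell/H}$. In particular, it exceeds $H\Lambda$ with probability at most $2^{-\Lambda}$. By a union bound over $(t,j)$, except with probability $\nu$ the total number of runs is at most
$$\sum_{t+j\le T}\Lambda e^{\gamma(T-t-j+2)}\cdot46T^2\Lambda e^{a(t+j)}\le Q_{\max}. \tag{6}$$
In that case the cap has no effect.

**Privacy.** Fix good batches for $D$ and for $D'$. By (5), applied in both directions,
$$V'_s(J+1)\le V_s(J)\le V'_s(J-1)\qquad\text{for all }s,J.$$
Suppose that $W=s$ on $D$. Increase $Z_0$ by $1$ and $Z_s$ by $2$. The depth of $s$ falls by one and every other depth rises by one, so $W=s$ on $D'$ under the new noise. This shift is injective and multiplies probabilities by $e^{-\eta-2\gamma}=e^{-\varepsilon}$. Thus the laws of $W$ on $D$ and $D'$, conditioned on good batches, are within a factor $e^\varepsilon$.

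Let $P$ and $P'$ be the actual output laws of lines 2–6. Each is within $2\nu$ in total variation of the corresponding conditioned law. Therefore
$$P(s)\le e^\varepsilon P'(s)+2\nu(e^\varepsilon+1)=e^\varepsilon P'(s)+(e^\varepsilon-1)\beta/m.$$
Line 1 absorbs the additive term:
$$(1-\beta)P(s)+\beta/m\le e^\varepsilon\big((1-\beta)P'(s)+\beta/m\big).$$

**Accuracy.** Except with probability $2\beta$, we have $Z_0\le T-T_0$ and $Z_s\le T_0$ for all $s\in[m]$, so all depths lie in $[0,T]$. Except with a further probability $\beta+2\nu\le2\beta$, the batches are good and $\hat s=W$. Taking $R=\emptyset$ in (3) gives, for every $s$,
$$V_{\hat s}(J_{\hat s})\ge V_s(J_s)\ge q_s(\theta_Te^{-\zeta})\ge q_s(\xi).$$
Since $\theta_0e^\zeta<1/2$, (3) also gives $V_{\hat s}(J_{\hat s})\le q_{\hat s,R}(1/2)$ for some $|R|\le T$. Conditioned on avoiding $R$, the utility of $\hat s$ exceeds $q_{\hat s}(1-\xi)$ with probability at most $\xi/p_R\le e^{-5}$. Hence $q_{\hat s,R}(1/2)\le q_{\hat s}(1-\xi)$, which proves (1). ∎

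**Discussion.** Take $\beta=1/12$ and $\eta=(\ln m)^{-1/2}$. Then $\gamma T\sim\ln m$, $aT\sim\bar\lambda T\sim\kappa\ln m$, and $\Lambda=O(\log m\log n)$. Theorem 1 gives $\xi=m^{-\kappa-o(1)}$ with $m^{\max\{1,\kappa\}+o(1)}$ runs.

If $\kappa<1$, we can instead fix $\gamma$ strictly between $\ln\frac1{1-\rho}$ and $\varepsilon/2$. This gives $O(m\log^6m\log^2n)$ runs and $\xi=m^{-\kappa\varepsilon/(2\gamma)-o(1)}$. No bound involves the utility gained or a utility granularity.

The threshold is visible in (6). Increasing $t+j$ by one makes a batch $e^a$ times larger, but divides the bound on the number of opened batches by $e^\gamma$. The search is near-linear as long as the second effect dominates.

## 3 Lower Bounds with Layered Poisoning

Our examples use *poison* records, whose presence makes a candidate fail. Hiding such records from the algorithm is the idea behind the lower bound of [8]. The factor $2$ comes from moving away from a symmetric instance in a way that helps one candidate and hurts the rest, as in Liu and Talwar [2]. To handle large $\delta$, we arrange the candidates in layers with independent poisons. Privacy pushes the output into the last layer, using group privacy over only a few records at a time. Independence ensures that runs on the other layers reveal nothing about the last layer's poisons.

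**Theorem 2.** *Let $\lambda=\ln\frac n{n-r}$, and let $h,K,L\ge1$ be integers with*
$$(K+1)^h\le m,\qquad he^{\varepsilon L}\Big(\frac1{K+1}+\frac\delta\varepsilon\Big)\le\frac13. \tag{7}$$
*Let $\mathcal A$ be an $(\varepsilon,\delta)$-DP tuner that makes at most $Q$ runs in expectation on every input.*

*(a) If $\mathcal A$ is sound, then $Q\ge\max\{(m-3)/9,\ e^{2\lambda hL}/3\}$.*

*(b) If $\mathcal A$ is sound and non-adaptive, then $Q\ge me^{\lambda hL}/3$.*

*(c) Let $c\ge1$ be an integer with $m4^{hL}(2hL/n)^c<1/3$. Whatever $Q$ is, $\mathcal A$ is not $\xi$-accurate for any $\xi\ge e^{-\lambda(2hL-c)}$.*

*Proof.* **Reduction to tables.** Let the $i$-th record of $D$ be $(i,z_i)$, where the $z_i$ are independent uniform bits. A *table* is a function $\phi(s,S)\in\{0,1\}$. Write $\mathcal A(\phi)$ for the output on this random $D$ when $f_s(D_S)=\phi(s,S)$.

Suppose that $\phi$ and $\phi'$ agree on all runs avoiding a set $C$ with $|C|\le L$. Then, for every $E\subseteq[m]$,
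$$\Pr[\mathcal A(\phi)\in E]\le e^{\varepsilon L}\big(\Pr[\mathcal A(\phi')\in E]+\delta/\varepsilon\big). \tag{8}$$
To see this, obtain $D'$ by flipping the bits in $C$. The common subsets of $D$ and $D'$ are exactly those avoiding $C$, so a single $f$ realizes $\phi$ on $D$ and $\phi'$ on $D'$. Apply group privacy to this $f$ and average over the bits. Since $D'$ has the same law as $D$, (8) follows.

**The layered instance.** A *block* is a list of $L$ independent uniform indices from $[n]$. For each $j=0,\dots,h$, take a separate complete $K$-ary tree of depth $j$. Attach an independent block to every internal node and every edge.

The forest has at most $(K+1)^h\le m$ leaves. Label them by a uniformly random injection into $[m]$. Let $G_j$ be the set of labels in tree $j$, and put $U=G_0\cup\dots\cup G_{h-1}$.

For $s\in G_j$, the poison set $P_s$ is the union of the $2j$ blocks on its path from the root. Define $\phi(s,S)=1$ if and only if $s$ labels a leaf, $|S|\ge r$, and $S\cap P_s=\emptyset$. The single candidate in $G_0$ has no poison and scores $1$ on every $r$-subset.

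Fix $j\in\{1,\dots,h\}$, and let $C_j$ be the root block of tree $j$. Form $\phi_j$ by removing this block from the paths of $G_j$ and adding it to the paths of $G_{j-1}$. The tables $\phi$ and $\phi_j$ agree on all runs avoiding $C_j$.

In $\phi_j$, the candidates of $G_{j-1}\cup G_j$ fall into $K+1$ groups, each described by a labeled tree of depth $j-1$ and one extra block. Of these, $K$ are the subtrees below the root of tree $j$, with their edge blocks. The last is tree $j-1$, with $C_j$. Permuting these $K+1$ descriptions preserves both the law of the construction and the table $\phi_j$. So $\mathcal A(\phi_j)$ is equally likely to land in each group, and
$$\Pr[\mathcal A(\phi_j)\in G_{j-1}]\le\frac1{K+1}.$$
Apply (8) to each realization of the forest, average, and sum over $j$. By (7),
$$\Pr[\mathcal A(\phi)\in U]\le1/3. \tag{9}$$

**Part (a).** Let $\phi^\circ$ be $\phi$ with all utilities of $G_h$ set to zero. Every candidate outside $U$ now always scores $0$, so soundness gives $\Pr[\mathcal A(\phi^\circ)\in U]\ge2/3$.

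Execute $\mathcal A$ on $\phi$ and $\phi^\circ$ with the same data and coins. By (9), the executions differ with probability at least $1/3$. They can differ only if the execution on $\phi^\circ$ makes a run $(s,S)$ with $s\in G_h$, $|S|\ge r$ and $S\cap P_s=\emptyset$. That execution is independent of the blocks of tree $h$, and $P_s$ comes from $2hL$ independent draws. Each of its runs therefore has this property with probability at most $(1-r/n)^{2hL}$. Hence $Qe^{-2\lambda hL}\ge1/3$.

For the linear bound, let one uniformly random candidate $w$ always score $1$, and let all others score $0$. Execute $\mathcal A$ with the same data and coins on the all-zero table. List the candidates in its first $\lfloor3Q\rfloor$ runs, together with its output if it stops by then. If $w$ is not listed, then the true execution either fails or makes more than $3Q$ runs. Soundness and Markov's inequality give $2/3\le(3Q+1)/m+1/3$, so $Q\ge(m-3)/9$.

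**Part (b).** Keep the layers $G_j$ and the blocks $C_1,\dots,C_h$, but make the blocks helpful. For $s\in G_j$, put $\psi(s,S)=1$ if and only if $|S|\ge r$ and $S$ meets $C_{j+1}\cup\dots\cup C_h$. All candidates outside $U$ always score $0$.

Form $\psi_j$ by giving the candidates of $G_{j-1}$ the same rule as those of $G_j$. This changes only runs that meet $C_j$. Given the blocks, the other layers and the union $G_{j-1}\cup G_j$, the table $\psi_j$ is determined. Under this conditioning, $G_{j-1}$ is a uniformly random $1/(K+1)$ fraction of the union. So $\Pr[\mathcal A(\psi_j)\in G_{j-1}]\le1/(K+1)$, and (7) and (8) again give $\Pr[\mathcal A(\psi)\in U]\le1/3$.

Let $\psi^\circ$ be $\psi$ with the candidate $w\in G_0$ scoring $1$ whenever $|S|\ge r$. Soundness gives $\Pr[\mathcal A(\psi^\circ)\in U]\ge2/3$. The two tables differ only on runs $(w,S)$ in which $|S|\ge r$ and $S$ avoids all $hL$ draws. A non-adaptive schedule is independent of $w$ and of these draws. Hence $Qe^{-\lambda hL}/m\ge1/3$.

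**Part (c).** Return to $\phi$. If $|P_s|\le2hL-c$ for some $s\in G_h$, then at least $c$ of its draws repeat earlier ones. The probability that this happens for any $s\in G_h$ is at most
$$m\binom{2hL}{c}(2hL/n)^c<1/3.$$
Otherwise, every $s\notin U$ scores $1$ on at most an $e^{-\lambda(2hL-c)}\le\xi$ fraction of the $r$-subsets, so $q_s(1-\xi)=0$. The candidate in $G_0$ has $\xi$-quantile $1$. Together with (9), this shows that (1) fails with probability greater than $1/3$ on the random instance, and hence on some fixed instance. ∎

**Discussion.** To obtain the asymptotic bounds, take
$$K+1=\Big\lfloor\min\{\varepsilon/\delta,\ e^{\sqrt{\ln m}}\}\Big\rfloor,\qquad h=\Big\lfloor\frac{\ln m}{\ln(K+1)}\Big\rfloor,\qquad L=\Big\lfloor\frac1\varepsilon\ln\frac{K+1}{6h}\Big\rfloor,$$
with $\varepsilon/0=\infty$. These choices satisfy (7). Since $\delta\le(\log m)^{-\omega(1)}$, we have $\ln h=o(\ln K)$. Also $h\to\infty$, so $hL\sim\ln m/\varepsilon$.

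Parts (a) and (b) now give $m^{\max\{1,\kappa\}-o(1)}$ and $m^{1+\kappa/2-o(1)}$ runs. Since $n/\log m\to\infty$, part (c) applies with $c=o(\log m)$. It rules out $\xi=m^{-\kappa'}$ for every fixed $0<\kappa'<\kappa$. Both exponents of Algorithm 1 are therefore optimal.

For $\delta\le\varepsilon/m$, one can also take $h=1$, $K=m-1$ and $L=\lfloor\ln(m/6)/\varepsilon\rfloor$. The search of Ding and Wu is non-adaptive, with $Q=mk$ and $\lambda\ge1/k$ at $r=n/k$. If it is sound and $(\varepsilon,\delta)$-DP, part (b) gives $L\le k\ln(3k)$, and so
$$\varepsilon\ge\frac{\ln(m/6)}{k\ln(3k)+1}.$$
No change to its step rule, noise or privacy accounting can remove this dependence on the grid.

## 4 Conclusion

We have shown that private tuning from non-private runs on a fraction $\rho$ of the data takes $m^{\max\{1,\kappa\}+o(1)}$ runs. The goal of Ding and Wu, an accurate full search at a privacy cost independent of the grid, is attainable with near-linearly many runs when $\rho<1-e^{-\varepsilon/2}$. It requires adaptive runs, and it is unattainable above that threshold.

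Three points remain open. First, we count only training runs: computing the scores by enumeration takes $n^{O(T)}$ time, and our logarithmic factors are not optimized. Second, opening all batches in advance uses $m^{1+\kappa+o(1)}$ runs, so the exact non-adaptive exponent lies between $\max\{1+\kappa/2,\kappa\}$ and $1+\kappa$. Third, our threshold is exact for replacement neighbors, and we have not determined its constant under addition or removal of a record.
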